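\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

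\title{Full rank of the Adam noise and non-convergence of Adam\\
to saddle points for degenerate gradient noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks are trained by applying stochastic gradient descent (SGD)
methods to non-convex objective functions. Standard SGD is known to avoid strict
saddle points from every initial point if the gradient noise excites the
unstable directions, and it can be trapped otherwise. For the Adam optimizer,
almost sure avoidance is known under such an excitation assumption for variants
whose damping parameters tend to one. This leaves open what happens for the
algorithm used in practice, which has fixed damping parameters and whose
gradient noise often has low rank.

We show that Adam produces the missing excitation by itself. The long-run
covariance matrix of its increments is positive definite whenever the absolute
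values of the coordinates of a bounded stochastic gradient are non-constant and
pairwise distinct random variables. This can hold for noise of rank one in any
dimension. At such points we prove that Adam almost surely avoids the unstable
zeros of its vector field, for every initial point, all damping parameters in
$(0,1)$, every mini-batch size, and all non-increasing non-summable learning
rates. For symmetric additive noise of rank one we determine exactly those noise
directions for which Adam avoids the strict saddle points of every $C^2$
objective function.
\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Stochastic gradient descent} (SGD) methods, and above all the
\emph{adaptive moment estimation} (Adam) optimizer \cite{KB}, are the standard
tools for training deep \emph{artificial neural networks} (ANNs). The objective
functions in these problems are not convex. One therefore wants to know that the
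optimizer does not settle at a \emph{strict saddle point}, that is, at a critical
point whose Hessian has a negative eigenvalue.

The classical theorems of this kind (cf., for example, \cite{Pem,BD,Ben,RT}) rest
on an \emph{excitation assumption}. The gradient noise must have a component in
the unstable directions, and often it is required to have one in every
direction. The latter fails as soon as the parameters outnumber the data, since
$N$ data points generate noise of rank at most $N-1$ (cf.\
\cite[Section~1]{QMMZ}). The following elementary fact illustrates that for
standard SGD with an arbitrary initial point some excitation is indispensable.

\begin{prop}[Convergence of SGD to a saddle point]\label{prop:SGD}
Let $d\ge2$, $u\in\R^d\setminus\{0\}$, let $X_n$, $n\in\N$, be bounded, centered,
independent and identically distributed (i.i.d.) real random variables, let
$\cL(\theta)=\norm{u}^{-2}\ip{u,\theta}^2-\frac12\norm{\theta}^2$, and let
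\[
\Theta_0=0,\qquad
\Theta_n=\Theta_{n-1}-\tfrac1n\big[\nabla\cL(\Theta_{n-1})+X_nu\big].
\]
Then $\Theta_n$ converges almost surely (a.s.) to the strict saddle point $0$ of
$\cL$.
\end{prop}

Indeed, $\Theta_n=-\frac1n(X_1+\dots+X_n)u$, and $\nabla^2\cL(0)$ has the
eigenvalue $-1$.

\subsection{Non-convergence of Adam to saddle points}

Does Adam, with its damping parameters kept fixed, a.s.\ avoid strict saddle
points, and does it need an excitation assumption to do so? To our knowledge
both questions have been open (cf.\ Subsection~\ref{sub:lit}). We study the
unmodified algorithm, including both bias corrections.

\begin{definition}[Adam]\label{def:adam}
Let $d,J\in\N$, $\alpha,\beta\in(0,1)$, $\eps\in(0,\infty)$, $\xi\in\R^d$, let
$X_{n,j}$, $n,j\in\N$, be i.i.d.\ random variables in a compact metric space $D$,
let $g\colon\R^d\times D\to\R^d$ be continuous, and let
$\gamma=(\gamma_n)_{n\in\N}\subseteq(0,\infty)$. The associated Adam process
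$\Theta$ is given by $\Theta_0=\xi$, $m_0=v_0=0$, and
\begin{gather*}
G_n=\tfrac1J\textstyle\sum_{j=1}^Jg(\Theta_{n-1},X_{n,j}),\qquad
m_n=\alpha m_{n-1}+(1-\alpha)G_n,\\
v_n^{(i)}=\beta v_{n-1}^{(i)}+(1-\beta)(G_n^{(i)})^2,\qquad
\Theta_n^{(i)}=\Theta_{n-1}^{(i)}
-\frac{\gamma_n(1-\alpha^n)^{-1}m_n^{(i)}}{\eps+[(1-\beta^n)^{-1}v_n^{(i)}]^{1/2}}
\end{gather*}
for $n\in\N$, $i\in\{1,\dots,d\}$. We call $\gamma$ \emph{admissible} if it is
non-increasing and $\sum_n\gamma_n=\infty$.
\end{definition}

We first present our answer for noise of rank one as in
Proposition~\ref{prop:SGD}.

\begin{theorem}[Non-convergence of Adam to saddle points]\label{thm:rankone}
Let $d,J\in\N$, $\alpha,\beta\in(0,1)$, $\eps\in(0,\infty)$, $u\in\R^d$, let
$X_{n,j}$, $n,j\in\N$, be bounded, symmetric, i.i.d.\ real random variables, and
assume that $|X_{1,1}|$ is not a.s.\ constant. Then the following are equivalent.
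\begin{enumerate}
\item The numbers $|u_1|,\dots,|u_d|$ are non-zero and pairwise distinct.
\item For every $\cL\in C^2(\R^d,\R)$, every $\xi\in\R^d$, and every admissible
$\gamma$, the Adam process for $g(\theta,x)=\nabla\cL(\theta)+xu$ a.s.\ has the
following property: if it converges, then its limit $\vartheta$ satisfies
$\nabla\cL(\vartheta)=0$ and $\nabla^2\cL(\vartheta)$ is positive semidefinite.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:rankone} is proved in Subsection~\ref{sub:rankone}. It rests on
Theorems~\ref{thm:rank} and~\ref{thm:trap}, the two main results of this article.
One may take $u=(1,2,\dots,d)$, $J=1$, and $X_{1,1}$ uniform on $\{-1,0,1\}$. A
single three-valued random number per step thus suffices in every dimension,
even if Adam is started at the saddle point. The saddle points need not be
isolated.

\subsection{Full rank of the Adam noise}

The reason for Theorem~\ref{thm:rankone} is that Adam raises the rank of the
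noise. We use the following condition.

\begin{definition}[Rich sets]\label{def:rich}
A non-empty set $S\subseteq\R^d$ is \emph{rich} if at least one of the following
holds.
\begin{enumerate}[label=(R\arabic*)]
\item The $d$ functions $S\ni a\mapsto|a_i|$ are non-constant, and no two of them
are identical.
\item $S$ is not contained in an affine hyperplane.
\end{enumerate}
\end{definition}

Supersets of rich sets are rich. For the support of a stochastic gradient, (R2)
is the classical assumption of a positive definite covariance matrix, and it
requires at least $d+1$ points. Condition (R1) holds for Lebesgue-almost every
set of two points.

\begin{theorem}[Full rank of the Adam noise]\label{thm:introrank}
Let $\alpha,\beta\in(0,1)$, $\eps\in(0,\infty)$, let $Z_n$, $n\in\Z$, be bounded
i.i.d.\ random vectors in $\R^d$ with rich support, and let
\[
U_n^{(i)}=\frac{(1-\alpha)\sum_{k\ge0}\alpha^kZ_{n-k}^{(i)}}
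{\eps+\big[(1-\beta)\sum_{k\ge0}\beta^k(Z_{n-k}^{(i)})^2\big]^{1/2}}.
\]
Then $\lim_{N\to\infty}\frac1N\operatorname{Cov}(U_1+\dots+U_N)$ exists and is
positive definite.
\end{theorem}

Theorem~\ref{thm:introrank} follows from Lemma~\ref{lem:range} and
Theorem~\ref{thm:rank}. For $\alpha\ne\beta$ the latter also determines the kernel
of this matrix for an arbitrary compact support. The same matrix governs the
central limit theorem for averaged Adam in \cite[Theorem~2.6]{DJ26}. The Gaussian
limit there is thus non-degenerate if the stochastic gradient at the limit point
is bounded with rich support.

\subsection{Non-convergence of Adam for general stochastic optimization problems}

For asymmetric noise the limit of Adam need not be a critical point of the
objective function (cf.\ \cite{DDJW}), so a general statement in terms of the
objective function has to contain an error term.

\begin{theorem}[Limits of Adam are approximately second order critical]
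\label{thm:general}
Let $R,\eps\in(0,\infty)$, let $X_{n,j}$, $n,j\in\N$, be i.i.d.\ random variables
in a compact metric space $D$, let $\ell\colon\R^d\times D\to\R$ be twice
differentiable in its first argument with $\ell$, $\nabla_\theta\ell$, and
$\nabla^2_\theta\ell$ continuous, let $\cL(\theta)=\E[\ell(\theta,X_{1,1})]$, and
let $S(\theta)$ be the support of $\nabla_\theta\ell(\theta,X_{1,1})$. Then there
is $c\in(0,\infty)$ such that for all $\alpha,\beta\in(0,1)$, $J\in\N$,
$\xi\in\R^d$ and all admissible $\gamma$ the Adam process for
$g=\nabla_\theta\ell$ a.s.\ has the following property: if it converges to a point
$\vartheta$ with $\norm{\vartheta}\le R$ and $S(\vartheta)$ is rich, then
\[
\norm{\nabla\cL(\vartheta)}\le c\sqrt{\frac{1-\beta}{J}}
\qquad\text{and}\qquad
\lambda_{\min}\big(\nabla^2\cL(\vartheta)\big)\ge-c\sqrt{\frac{1-\beta}{J}}.
\]
\end{theorem}

Theorem~\ref{thm:general} is a special case of Theorem~\ref{thm:directional}. Its
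regularity assumptions hold for deep ANNs with a $C^2$ activation function, the
squared loss, and bounded data. Richness fails, for instance, at networks with
duplicated neurons. There Theorem~\ref{thm:directional} still bounds the Hessian
on the range of the Adam noise. Our theorems restrict the possible limits of
Adam. They do not assert convergence, they give no escape times, and they do not
cover the case $\alpha=0$.

\subsection{Literature review}\label{sub:lit}

Our starting point is the proof by Dereich, Graeber, and Jentzen \cite{DGJ} that
Adam with non-vanishing learning rates has no random limit. In
\cite[Subsection~3.5]{DGJ} they bound the conditional variance of one coordinate
of one Adam step from below. By removing the square root they see that
\begin{equation}\label{eq:DGJ}
x\mapsto\frac{u+(1-\alpha)x}{\eps+\sqrt{r+qx^2}}
\end{equation}
attains each value at most twice, and they show that a mean of at least two
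samples attains three separated values. Since a limit is asymptotically
determined by the past, this fresh fluctuation excludes every random limit. Both
halves of our proof follow this pattern. We replace \eqref{eq:DGJ} by the effect
of one sample on a linear combination of all coordinates of all later steps. The
three values become a set of uniqueness for analytic functions, and the square
root again rules out constancy. We then show that near an unstable point one
fresh sample can decide whether Adam stays, although the event of staying is
asymptotically determined by the past.

Avoidance of unstable points under excitation goes back to Pemantle \cite{Pem}
and Brandi\`ere and Duflo \cite{BD}; see \cite{Ben,RT} for extensions and
corrections and \cite{MHKC,LY} for SGD and momentum methods. The closest earlier
results for adaptive methods are those of Barakat, Bianchi, Hachem, and
Schechtman \cite[Section~4]{BBHS} and of Gadat and Gavra \cite{GG}. They assume
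excitation and let the damping parameters tend to one. In that regime the
denominator converges and acts asymptotically as an invertible matrix, which
cannot raise the rank of the noise. Staib et al.\ \cite{Staib} proposed that
adaptive methods escape from saddle points by making the noise isotropic, and
their mechanism is likewise linear preconditioning. Deterministic adaptive
dynamics are treated in \cite{BG,AMPW}.

Another line of research replaces excitation by a random initial point
\cite{Lee,MB}. Recently, Qiu, Ma, Milzarek, and Zhang \cite{QMMZ} extended this
approach to stochastic recursions with invertible update maps and an absolutely
continuous initial law, including SGD and random reshuffling. Their recursion
does not cover Adam, whose moment variables start at zero and move by amounts of
order one. Our results hold for every initial point, which is false for SGD by
Proposition~\ref{prop:SGD}.

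For fixed damping parameters, the Adam vector field and the description of Adam
as a map on sequences are due to Dereich and Jentzen \cite{DJ24}. That limits of
Adam are zeros of this field was shown, under different hypotheses, in
\cite[Corollary~1.10]{DJK}. The role of symmetric noise was identified in
\cite{DDJW}. We also borrow the martingale--coboundary decomposition of Gordin
\cite{Gor}, applied to Adam in \cite{DJ26}, the comparison of two coupled
trajectories near a saddle point from Jin et al.\ \cite{Jin}, and the invariant
cones of hyperbolic dynamics.

\subsection{Structure of this article}

Section~\ref{sec:rank} analyzes the Adam noise at a frozen parameter and proves
Theorem~\ref{thm:rank}. Section~\ref{sec:trap} proves in Theorem~\ref{thm:trap}
that Adam does not converge to a point at which this noise has an unstable
component. Section~\ref{sec:specific} relates the Adam vector field to the
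objective function and deduces Theorems~\ref{thm:rankone} and~\ref{thm:general}.

\section{Non-degeneracy of the Adam noise}\label{sec:rank}

The goal of this section is Theorem~\ref{thm:rank}. We first describe the range
of the long-run covariance matrix through changes of a single sample
(Lemma~\ref{lem:range}). We then show that the reachable values of the two
moments determine analytic functions (Lemma~\ref{lem:unique}) and use this to
locate a square root singularity (Proposition~\ref{prop:active}).

We fix $\alpha,\beta\in(0,1)$, $\eps\in(0,\infty)$ and put
$\rho=\max\{\alpha,\sqrt\beta\}$. Squares of vectors are taken coordinatewise, and
matrices carry the operator norm. Coordinates are written as subscripts, or as
superscripts $(i)$ if there is a time index. For a sequence $(z_j)_{j\in\Z}$ the
bold symbol $\bz_n=(z_n,z_{n-1},\dots)$ denotes its history at time $n$.

\subsection{The Adam map and its long-run covariance}

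For $K>0$ let $\cZ_K$ be the set of sequences $z=(z_k)_{k\in\N_0}$ in $\R^d$ with
$\sup_k\norm{z_k}\le K$. It is compact in the product topology. Put
\[
m(z)=(1-\alpha)\sum_{k\ge0}\alpha^kz_k,\qquad
v(z)=(1-\beta)\sum_{k\ge0}\beta^kz_k^2,\qquad
A_n^{(i)}(z)=\frac{p_nm_i(z)}{\eps+q_n\sqrt{v_i(z)}},
\]
where $p_n=(1-\alpha^n)^{-1}$ and $q_n=(1-\beta^n)^{-1/2}$ for $n\in\N$, and
$p_\infty=q_\infty=1$. We write $A=A_\infty$. Let $\partial_kA_n(z)$ be the
diagonal matrix with the entries
\begin{equation}\label{eq:dA}
\frac{p_n(1-\alpha)\alpha^k}{\eps+q_n\sqrt{v_i(z)}}
-\frac{p_nq_nm_i(z)}{(\eps+q_n\sqrt{v_i(z)})^2}\cdot
\frac{(1-\beta)\beta^kz_k^{(i)}}{\sqrt{v_i(z)}},
\end{equation}
where the last fraction is read as $0$ if $v_i(z)=0$.

\begin{lemma}\label{lem:reg}
Let $K>0$. Then there is $M_0\ge1$, and for every $\eta>0$ there is
$L(\eta)\in\N$, such that for all $n\in\N\cup\{\infty\}$ and $z,z'\in\cZ_K$
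\begin{enumerate}
\item $\norm{A_n(z)}\le M_0$ and $\norm{\partial_kA_n(z)}\le M_0\rho^k$ for all
$k\in\N_0$,
\item $A_n(z')-A_n(z)=\sum_{k\ge0}
\big[\int_0^1\partial_kA_n(z+s(z'-z))\,ds\big](z_k'-z_k)$, and
\item if $L\in\N$, $n\ge L\ge L(\eta)$, and $\max_{k\le L}\norm{z_k-z'_k}\le1/L$,
then
\[
\norm{A_n(z)-A(z')}+\textstyle\sum_{k\ge0}\norm{\partial_kA_n(z)-\partial_kA(z')}
\le\eta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
The last fraction in \eqref{eq:dA} is bounded by $\beta^{k/2}$ in absolute value,
which gives (i). Along a segment, $\sqrt{v_i}$ is a Hilbert norm of an affine
function. It is therefore Lipschitz continuous, and it vanishes identically or at
no more than one point. The chain rule gives (ii). The maps $m$ and $v$ are
continuous on $\cZ_K$, and $v_i(z)=0$ implies $m_i(z)=0$. Hence $A_n(z)$ and each
$\partial_kA_n(z)$ are continuous in $(n,z)$ on the compact space
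$(\N\cup\{\infty\})\times\cZ_K$. Uniform continuity and (i) give (iii).
\end{proof}

For the rest of this section let $Z_n$, $n\in\Z$, be i.i.d.\ with compact support
$S\subseteq\R^d$. For $z\in S^\Z$ and $b\in S$ let $z^b$ arise from $z$ by
replacing $z_0$ with $b$, and put
\begin{equation}\label{eq:Delta}
\Delta(z,b)=\sum_{n\ge0}\big[A(\bz_n^b)-A(\bz_n)\big].
\end{equation}
By Lemma~\ref{lem:reg} the summands decay geometrically.

\begin{lemma}\label{lem:range}
The limit $\Gamma=\lim_{N\to\infty}\frac1N\operatorname{Cov}
\big(\sum_{n=1}^NA(\bZ_n)\big)$ exists, and the range of $\Gamma$ is the linear
span of $\{\Delta(z,b)\colon z\in S^\Z,\ b\in S\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Let $\bar A=\E[A(\bZ_0)]$, and for $z\in S^{\N_0}$ let
$h(z)=\sum_{n\ge0}(\E[A(Z_n,\dots,Z_1,z)]-\bar A)$. By Lemma~\ref{lem:reg} the
series converges uniformly. Thus $h$ is continuous and
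\begin{equation}\label{eq:poisson}
A(z)-\bar A=h(z)-\E[h(Z_1,z)].
\end{equation}
Consequently, $\sum_{n=1}^N(A(\bZ_n)-\bar A)$ differs by a uniformly bounded term
from the sum of the stationary martingale differences
$\zeta_n=h(\bZ_n)-\E[h(\bZ_n)\,|\,\bZ_{n-1}]$. Hence
$\Gamma=\E[\zeta_1\zeta_1^\top]$. By continuity, $\Gamma w=0$ holds if and only if
$\ip{w,h(a,z)}$ does not depend on $a\in S$ for any $z\in S^{\N_0}$.

The difference $h(b,z)-h(a,z)$ is an expectation of vectors of the form
\eqref{eq:Delta}. So $\Gamma w=0$ if $w$ is orthogonal to all these vectors.
Conversely, let $\Gamma w=0$. Then \eqref{eq:poisson} gives
$\ip{w,A(\bz_n)-\bar A}=\ip{w,h(\bz_n)-h(\bz_{n+1})}$ for all $z\in S^\Z$.
Telescoping yields
\[
\ip{w,\Delta(z,b)}=\ip{w,h(\bz_0^b)-h(\bz_0)}
-\lim_{n\to\infty}\ip{w,h(\bz_n^b)-h(\bz_n)}=0,
\]
where the limit vanishes by uniform continuity. As $\Gamma$ is symmetric, the
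assertion follows.
\end{proof}

\subsection{Sets of uniqueness generated by the noise}

Let $\cK=\{(m(z),v(z))\colon z\in S^{\N_0}\}$. This set lies in the affine space
\[
\cH=\begin{cases}
\operatorname{aff}(S)\times\operatorname{aff}\{a^2\colon a\in S\}
&\text{if }\alpha\ne\beta,\\
\operatorname{aff}\{(a,a^2)\colon a\in S\}&\text{if }\alpha=\beta.
\end{cases}
\]
Below, topological notions and analyticity refer to $\cH$. For $a\in S$ the update
\[
T_a(m,v)=\big(\alpha m+(1-\alpha)a,\ \beta v+(1-\beta)a^2\big)
\]
is an affine bijection of $\cH$ with the fixed point $(a,a^2)$.

\begin{lemma}\label{lem:unique}
Let $O\subseteq\cH$ be open and convex with $O\cap\cK\ne\emptyset$, and let
$F\colon O\to\R$ be real analytic with $F=0$ on $O\cap\cK$. Then $F=0$ on $O$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Let $V=\cH-\cH$. Call $e$ tangent to $Y\subseteq O$ at $\sigma\in Y$ if
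$e=\lim_ks_k(\sigma_k-\sigma)$ for some $s_k>0$ and $\sigma_k\in Y$ with
$\sigma_k\to\sigma$. Let $V'\subseteq V$ be a subspace which at every point of $Y$
lies in the span of the tangent vectors. If an analytic function vanishes on $Y$,
then so do its derivatives in the directions of $V'$ and, by induction, all its
higher derivatives in these directions. By convexity of $O$ the function then
vanishes on $(Y+V')\cap O$.

We apply this to $Y_1=O\cap\cK$. Let $\sigma=(m(z),v(z))\in Y_1$, and let
$z_*\in S$ be an accumulation point of $(z_k)$. Replacing $z_k$ with $a\in S$
shows that for all large $k$
\[
\sigma+\big((1-\alpha)\alpha^k(a-z_k),\ (1-\beta)\beta^k(a^2-z_k^2)\big)\in Y_1.
\]
If $\alpha=\beta$, the vectors $(a-z_*,a^2-z_*^2)$, $a\in S$, are tangent to $Y_1$
at $\sigma$. They span $V$, so $F=0$.

If $\alpha<\beta$, the vectors $(0,a^2-z_*^2)$ are tangent. They span
$V_2=\operatorname{span}\{(0,a^2-b^2)\colon a,b\in S\}$, so $F$ vanishes on
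$Y_2=(Y_1+V_2)\cap O$. For $\sigma+e\in Y_2$ with $\sigma$ as above and $e\in V_2$,
the points $\sigma+e+((1-\alpha)\alpha^k(a-z_k),0)$ belong to $Y_2$ for large $k$.
Hence the vectors $(a-z_*,0)$ are tangent to $Y_2$ at $\sigma+e$, as are all
elements of $V_2$. Together they span $V$, so $F=0$. If $\alpha>\beta$, exchange
the roles of the two components.
\end{proof}

\subsection{The kernel of the long-run covariance}

We divide $\{1,\dots,d\}$ into \emph{classes}: $i$ and $j$ belong to the same
class if $|a_i|=|a_j|$ for all $a\in S$. For a class $C$ the coordinates $v_i$,
$i\in C$, coincide on $\cH$, and we denote this affine function by $v_C$. We call
$C$ \emph{constant} if $|a_i|$, $i\in C$, is constant on $S$, that is, if $v_C$ is
constant on $\cH$. Given $w\in\R^d$, put $P_C(m)=\sum_{i\in C}w_im_i$. We call $C$
\emph{active} for $w$ if it is not constant and $P_C$ does not vanish identically
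on $S$.

\begin{prop}\label{prop:active}
Let $w\in\R^d$ satisfy $\Gamma w=0$, and assume that $\alpha\ne\beta$ or that $S$
is rich. Then no class is active for $w$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:active}]
Suppose that there is an active class. Let
$O=\{\sigma\in\cH\colon v_C(\sigma)>0\text{ for all active }C\}$. This set is open
and convex, and $T_aO\subseteq O$ for all $a\in S$. It meets $\cK$, because one
sequence in $S$ can contain, for each active class, a point whose coordinates in
that class are non-zero. On the polyhedron $\overline O\supseteq\cK$ put
\[
F=\sum_{C\text{ active or constant}}\frac{P_C}{\eps+\sqrt{v_C}}.
\]
The constant classes contribute an affine function. The omitted classes satisfy
$P_C=0$ on $\cH$. Hence $\ip{w,A(z)}=F(m(z),v(z))$ for all $z\in S^{\N_0}$.

\emph{Step 1: a periodicity relation.} For $c\in S$ and $\sigma\in O$ let
\[
W_c(\sigma)=\sum_{k\ge0}\big[F(T_c^k\sigma)-F(c,c^2)\big].
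\]
This function is real analytic. To see this, let $\sigma$ vary in the
complexification of $\cH$ with $\operatorname{Re}v_C(\sigma)>0$ for all active
$C$. For such $C$ and $i\in C$ the principal root $s$ of
$v_C(T_c^k\sigma)=c_i^2+\beta^k(v_C(\sigma)-c_i^2)$ has positive real part. Thus
$|\eps+s|\ge\eps$ and $|s-|c_i||^2\le|s^2-c_i^2|=\beta^k|v_C(\sigma)-c_i^2|$. The
summands are therefore holomorphic and locally uniformly of order $\rho^k$.

Let $a,b,c\in S$. Apply Lemma~\ref{lem:range} to sequences with an arbitrary past,
with $z_0=a$, and with $z_n=c$ for $n\ge1$. This gives
$W_c(T_a\sigma)=W_c(T_b\sigma)$ on $O\cap\cK$, and by Lemma~\ref{lem:unique} on all
of $O$. Now $T_b\sigma=T_a\sigma+\delta$ with
$\delta=((1-\alpha)(b-a),(1-\beta)(b^2-a^2))$, and $T_aO$ is a non-empty open
subset of the convex set $O\cap(O-\delta)$. By analyticity,
\begin{equation}\label{eq:period}
W_c(\sigma)=W_c(\sigma+\delta)\qquad
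\text{for all }c\in S,\ \sigma\in O\cap(O-\delta).
\end{equation}

\emph{Step 2: $F$ extends across a facet.} Choose $a,b\in S$ with $b_i^2>a_i^2$
for some $i$ in an active class. Then $O-\delta\not\subseteq O$, since otherwise
$\sigma-k\delta\in O$ for all $\sigma\in O$ and $k\in\N$, whereas
$v_i(\sigma-k\delta)\to-\infty$. The open convex set $O-\delta$ thus meets both
$O$ and its complement, and so it meets $\partial O$. The relative interiors of
the facets of $\overline O$ are dense in $\partial O$. Hence $O-\delta$ contains a
point $\sigma_1$ in the relative interior of a facet.

Let $\cC\ne\emptyset$ be the set of active classes with $v_C(\sigma_1)=0$. Each of
these $v_C$ is non-negative on the facet and vanishes at a relative interior
point, so it vanishes on the whole facet. There is therefore a non-constant affine
function $\nu$ with $v_C=\lambda_C\nu$ and $\lambda_C>0$ for all $C\in\cC$. The
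$\lambda_C$ are pairwise distinct, by the definition of the classes. Choose
$c\in S$ with $\nu(c,c^2)>0$. Then $T_c\sigma_1\in O$. For $\sigma\in O$ near
$\sigma_1$, the definition of $W_c$ and \eqref{eq:period} give
\[
F(\sigma)=F(c,c^2)+W_c(\sigma+\delta)-W_c(T_c\sigma).
\]
Since $\sigma_1+\delta\in O$ and $T_c\sigma_1\in O$, the right-hand side is
analytic on a full ball $B$ around $\sigma_1$.

\emph{Step 3: removing the square root.} Shrink $B$ so that on $B$ we have
$v_C>0$ for active $C\notin\cC$ and $\lambda_C\nu<\eps^2$ for $C\in\cC$. On
$B\cap O=B\cap\{\nu>0\}$ we have
\[
\sum_{C\in\cC}\frac{P_C}{\eps+\sqrt{\lambda_C\nu}}
=\sum_{C\in\cC}\frac{\eps P_C}{\eps^2-\lambda_C\nu}-\sqrt\nu\,Q,
\qquad\text{where}\quad
Q=\sum_{C\in\cC}\frac{\sqrt{\lambda_C}\,P_C}{\eps^2-\lambda_C\nu}.
\]
By Step~2, $\sqrt\nu\,Q$ agrees there with a function $\Psi$ that is real analytic
on $B$. Then $\nu Q^2=\Psi^2$ on all of $B$, which forces $Q=0$ on
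$B\cap\{\nu<0\}$. So the rational function $Q$ vanishes identically. The
hyperplanes $\{\lambda_C\nu=\eps^2\}$ are pairwise disjoint, and hence each $P_C$
vanishes on its own hyperplane. There are thus $\kappa_C\in\R$ with
\begin{equation}\label{eq:kappa}
P_C=\kappa_C(\eps^2-v_C)\ \text{ on }\cH\ \text{ for all }C\in\cC,
\qquad\text{and}\qquad\sum_{C\in\cC}\sqrt{\lambda_C}\,\kappa_C=0.
\end{equation}
Active classes have $\kappa_C\ne0$, so $\cC$ contains two different classes $C$
and $C'$.

\emph{Step 4: the contradiction.} If $\alpha\ne\beta$, then $m$ and $v$ vary
independently on $\cH$. As $P_C$ depends only on $m$ and $v_C$ is not constant,
\eqref{eq:kappa} is impossible.

If (R2) holds, note that by \eqref{eq:kappa} the non-zero linear form
$P_C/(\kappa_C\lambda_C)-P_{C'}/(\kappa_{C'}\lambda_{C'})$ is constant on $S$.
This contradicts (R2).

If (R1) holds, then $C=\{i\}$ and $C'=\{j\}$. By \eqref{eq:kappa} every $a\in S$
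satisfies $\kappa_Ca_i^2+w_ia_i-\kappa_C\eps^2=0$. Since $|a_i|$ is not constant,
both roots of this equation occur, and their product is $-\eps^2$. Hence
$\max_S|a_i|\cdot\min_S|a_i|=\eps^2$, and the same holds for $j$. As
$a_j^2=(\lambda_{C'}/\lambda_C)a_i^2$ on $S$, we get $\lambda_C=\lambda_{C'}$,
which is again a contradiction.
\end{proof}

\begin{theorem}[Kernel of the Adam noise]\label{thm:rank}
Let $\alpha,\beta\in(0,1)$, $\eps\in(0,\infty)$, let $Z_n$, $n\in\Z$, be i.i.d.\
with compact support $S\subseteq\R^d$, let $\Gamma$ be as in
Lemma~\ref{lem:range}, and let $I_0$ be the union of the constant classes.
\begin{enumerate}
\item If $\alpha\ne\beta$, then $\Gamma w=0$ holds if and only if
$\sum_{i\in C}w_ia_i=0$ for all $a\in S$ and all non-constant classes $C$, and
$a\mapsto\sum_{i\in I_0}w_ia_i/(\eps+|a_i|)$ is constant on $S$.
\item If $S$ is rich, then $\Gamma$ is positive definite.
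\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
For $i\in I_0$ let $r_i$ be the value of $|a_i|$ on $S$, and let
$F_0(m)=\sum_{i\in I_0}w_im_i/(\eps+r_i)$. If no class is active for $w$, then
$\ip{w,A(z)}=F_0(m(z))$, and so $\ip{w,\Delta(z,b)}=F_0(b)-F_0(z_0)$. By
Lemma~\ref{lem:range} and Proposition~\ref{prop:active}, the description of the
kernel in (i) therefore holds if $\alpha\ne\beta$, and it also holds if $S$ is
rich. Under either (R1) or (R2) it forces $w=0$.
\end{proof}

The restriction $\alpha\ne\beta$ in (i) is needed. For $\alpha=\beta$, $\eps=1$,
$S=\{(1,1,2,2),(2,-2,4,-4)\}$, and $w=(4,-4,-7,3)$ one computes
$\ip{w,A}=\frac{16}3(\sqrt{v_1}-1)-\frac83(2\sqrt{v_1}-1)=-\frac83$ on $S^{\N_0}$.

\section{Non-convergence of Adam to unstable points}\label{sec:trap}

This section proves Theorem~\ref{thm:trap}. It follows from the local statement
in Proposition~\ref{prop:local}, whose proof combines an averaging estimate
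(Lemma~\ref{lem:avg}) with a deterministic instability result
(Lemma~\ref{lem:cone}).

We work in the following setting. Let $E$ be a compact metric space, and let
$X_n$, $n\in\Z$, be i.i.d.\ with support $E$. Let $G\colon\R^d\times E\to\R^d$ be
differentiable in its first argument with $G$ and $\partial_\theta G$ continuous.
Let $\gamma$ be admissible, let $t_n=\gamma_1+\dots+\gamma_n$, let $\xi\in\R^d$, and
let
\begin{equation}\label{eq:adam}
\Theta_0=\xi,\qquad G_n=G(\Theta_{n-1},X_n),\qquad
\Theta_n=\Theta_{n-1}-\gamma_nA_n(\bG_n)\qquad(n\in\N),
\end{equation}
where $G_n=0$ for $n\le0$. Definition~\ref{def:adam} corresponds to
$E=(\operatorname{supp}X_{1,1})^J$ and $G(\theta,x)=\frac1J\sum_jg(\theta,x_j)$.
Our statements concern only the law of $\Theta$, so we may enlarge the probability
space. Put
\[
f(\theta)=\E\big[A(G(\theta,X_0),G(\theta,X_{-1}),\dots)\big].
\]
Up to its sign, $f$ is the Adam vector field of \cite{DJ24}. By
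Lemma~\ref{lem:reg} and dominated convergence, $f$ is continuously differentiable
with
\begin{equation}\label{eq:Df}
Df(\theta)=\sum_{k\ge0}\E\big[\partial_kA(G(\theta,X_0),G(\theta,X_{-1}),\dots)\,
\partial_\theta G(\theta,X_{-k})\big].
\end{equation}
Let $\Gamma(\theta)$ be the matrix of Lemma~\ref{lem:range} for
$Z_n=G(\theta,X_n)$, whose support is $G(\theta,E)$. For
$\Lambda\in\R^{d\times d}$ let $\cW(\Lambda)\subseteq\R^d$ be the spectral subspace
that belongs to the eigenvalues with non-negative real part.

\subsection{Averaging and instability for recursions with memory}

The next lemma is a variant of a standard estimate (cf.\ \cite[Section~4]{Ben}).

\begin{lemma}\label{lem:avg}
Assume that $\sum_ne^{-c/\gamma_n}<\infty$ for all $c>0$, and let $\varphi$ be a
continuous function from $E^{\N_0}$ to a finite-dimensional normed space. Then
a.s.
\[
\lim_{\tau\to\infty}\ \sup\Big\{\Big\lVert\sum_{j=m+1}^n\gamma_j
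\big(\varphi(\bX_j)-\E[\varphi(\bX_0)]\big)\Big\rVert\colon
\tau\le m\le n,\ t_n-t_m\le2\Big\}=0.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
We may assume that $\varphi$ is real-valued and, by uniform approximation, that it
depends only on the first $L$ entries. Split the sum into the $L$ residue classes
of $j$ modulo $L$. Within each of them the summands are independent, and the
squared weights sum to at most $2\gamma_{m+1}$. By Hoeffding's maximal inequality,
the supremum over $n$ for fixed $m$ exceeds $\eta>0$ with probability at most
$2Le^{-c/\gamma_{m+1}}$, where $c>0$ does not depend on $m$. The Borel--Cantelli
lemma concludes the argument.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $\Lambda\in\R^{d\times d}$, $y\in\R^d\setminus\cW(\Lambda)$, and $M\ge1$. Then
there is $\eta\in(0,1)$ with the following property. Let $\gamma_n\in(0,\eta]$,
$n\in\N$, have partial sums $t_n\to\infty$, let $C_{n,k}\in\R^{d\times d}$ satisfy
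$\norm{C_{n,k}}\le M\rho^k$, put $C_n=\sum_{k\ge0}C_{n,k}$, and let
$(D_n)_{n\in\Z}$ and $(e_n)_{n\in\N}$ be sequences in $\R^d$. Assume
\begin{gather}
\sup_{n\le0}\norm{D_n}\le M,\qquad\norm{D_0-y}\le\eta,\qquad
\sum_{n\ge1}\norm{e_n}\le\eta,\label{eq:c1}\\
D_n=D_{n-1}-\gamma_n\sum_{k\ge0}C_{n,k}D_{n-k-1}+e_n
\qquad(n\in\N),\label{eq:c2}\\
\Big\lVert\sum_{j=m+1}^n\gamma_j(C_j-\Lambda)\Big\rVert\le\eta
\qquad(0\le m\le n,\ t_n-t_m\le2).\label{eq:c3}
\end{gather}
Then $\sup_n\norm{D_n}=\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
The constants $c,c_0,c_1$ below depend only on $\Lambda,y,M,\rho$, and $c$ may
change from line to line. Choose $0=n_0<n_1<\dots$ with
$t_{n_{l+1}}-t_{n_l}\in[1,2]$, and put $R_l=\max\{1,\sup_{n\le n_l}\norm{D_n}\}$.

\emph{Step 1: comparison with the linear flow.} By \eqref{eq:c2} and Gronwall's
inequality for the running maximum, $R_{l+1}\le cR_l$. Hence
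$\norm{D_n-D_{n-1}}\le c\gamma_nR_l+\norm{e_n}\le c\eta R_l$ for
$1\le n\le n_{l+1}$, and the total variation of $D$ over $[n_l,n_{l+1}]$ is at most
$cR_l$. Let $n_l<n\le n_{l+1}$. Treating $k<n$ and $k\ge n$ separately gives
\[
\Big\lVert\sum_{k\ge0}C_{n,k}(D_{n-k-1}-D_{n-1})\Big\rVert\le c(\eta+\rho^n)R_l,
\]
and the sum of $\gamma_n(\eta+\rho^n)$ over this block is at most $c\eta$.
Summation by parts and \eqref{eq:c3} give
$\norm{\sum_{j=n_l+1}^n\gamma_j(C_j-\Lambda)D_{j-1}}\le c\eta R_l$. Therefore
\[
\Big\lVert D_n-D_{n_l}+\sum_{j=n_l+1}^n\gamma_j\Lambda D_{j-1}\Big\rVert
\le c\eta R_l.
\]
The sequence $e^{-(t_n-t_{n_l})\Lambda}D_{n_l}$ satisfies the same estimate,
because the $\gamma_j^2$ sum to at most $2\eta$ over the block. Gronwall's
inequality yields
\begin{equation}\label{eq:flow}
\norm{D_n-e^{-(t_n-t_{n_l})\Lambda}D_{n_l}}\le c_1\eta R_l
\qquad(n_l\le n\le n_{l+1}).
\end{equation}

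\emph{Step 2: a quadratic form.} Let $\Pi$ be the spectral projection of $\Lambda$
with kernel $\cW(\Lambda)$. Choose $\lambda>0$ so small that the eigenvalues of
$B=-\Lambda-\lambda I$ on the range of $\Pi$ have positive real parts. Those on
$\cW(\Lambda)$ have negative real parts. Let
\[
q(x)=\zeta_1\int_0^\infty\norm{e^{-sB}\Pi x}^2\,ds
-\zeta_2\int_0^\infty\norm{e^{sB}(x-\Pi x)}^2\,ds.
\]
As $\Pi y\ne0$, we can choose $\zeta_1,\zeta_2>0$ with $q(y)>0$ and
$|q(x)|\le\norm{x}^2$ for all $x$. We have
$\frac{d}{dt}q(e^{tB}x)=\zeta_1\norm{e^{tB}\Pi x}^2+\zeta_2\norm{e^{tB}(x-\Pi x)}^2$
and $q(e^{-t\Lambda}x)=e^{2\lambda t}q(e^{tB}x)$. So there is $c_0>0$ with
\begin{equation}\label{eq:q}
q(e^{-t\Lambda}x)\ge q(x)+c_0\norm{x}^2\qquad
\text{whenever }q(x)\ge0\text{ and }t\in[1,2].
\end{equation}

\emph{Step 3: induction.} Put $b=e^{2\norm{\Lambda}}+1$ and
$\kappa=\min\{q(y)/(2M^2),c_0/(2b^2)\}$. Choose $\eta$ so small that
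$q\ge q(y)/2$ on the closed $\eta$-ball around $y$ and
$c_1\eta\kappa^{-1/2}\le\min\{1,c_0/(4b)\}$. We claim that
$q(D_{n_l})\ge\kappa R_l^2$ for all $l$. For $l=0$ this follows from
\eqref{eq:c1}. If it holds for $l$, then $R_l\le\kappa^{-1/2}\norm{D_{n_l}}$, and
\eqref{eq:flow} gives $\norm{D_n}\le b\norm{D_{n_l}}$ for $n_l\le n\le n_{l+1}$.
From \eqref{eq:flow}, \eqref{eq:q}, and
$|q(x)-q(x')|\le\norm{x-x'}(\norm{x}+\norm{x'})$ we obtain
\[
q(D_{n_{l+1}})\ge q(D_{n_l})+\tfrac{c_0}2\norm{D_{n_l}}^2
\ge\kappa\big(R_l^2+b^2\norm{D_{n_l}}^2\big)\ge\kappa R_{l+1}^2.
\]
This proves the claim. It also shows that $q(D_{n_l})$ grows by at least
$c_0\kappa/2$ in each block, so $D$ is unbounded.
\end{proof}

\subsection{Non-convergence by resampling one mini-batch}

\begin{prop}\label{prop:local}
Let $R>0$, let $\theta_*\in\R^d$ satisfy $\norm{\theta_*}\le R$, and assume that
$f(\theta_*)\ne0$ or that the range of $\Gamma(\theta_*)$ is not contained in
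$\cW(Df(\theta_*))$. Then there is $r>0$ such that for every $N\in\N$ the event
\[
\cB=\Big\{\sup_{n\ge0}\norm{\Theta_n}\le R,\
\sup_{n\ge N}\norm{\Theta_n-\theta_*}\le r\Big\}
\]
has probability zero.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $K\ge1$ bound $\norm{G}$ and $\norm{\partial_\theta G}$ on
$\{\norm{\theta}\le R\}\times E$. Take $M_0$ and $L(\cdot)$ from
Lemma~\ref{lem:reg}, and put $Z_n=G(\theta_*,X_n)$. We distinguish three cases. In
each of them the choice of $r$ does not depend on $N$.

\emph{Case 1: $\sum_ne^{-c/\gamma_n}=\infty$ for some $c>0$.} The function
$G(\theta_*,\cdot)$ is not identically zero, since otherwise $f(\theta_*)=0$ and
$\Gamma(\theta_*)=0$. So there are an index $i$, a sign $s$, numbers $b,r_0>0$, and
a non-empty open set $U\subseteq E$ with $sG^{(i)}(\theta,x)\ge2b$ for
$\norm{\theta-\theta_*}\le r_0$ and $x\in U$. Let $p=\P(X_1\in U)>0$. Choose
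$L\in\N$, $\delta>0$, and $r\in(0,r_0]$ with
\[
\alpha^L(2b+K)\le b,\qquad\delta\log(1/p)\le c/2,\qquad 2r<b\delta/(\eps+K).
\]
Let $n_0=N$, and let $n_{j+1}$ be minimal with $t_{n_{j+1}}-t_{n_j+L}\ge\delta$.
The events $F_j=\{X_n\in U\text{ for all }n_j<n\le n_{j+1}\}$ are independent. On
$\cB\cap F_j$ we have $sA_n^{(i)}(\bG_n)\ge b/(\eps+K)$ for $n_j+L<n\le n_{j+1}$, so
$\Theta$ would move by more than $2r$. Hence $\cB\cap F_j=\emptyset$ for all $j$.

By minimality, $n_{j+1}-n_j\le L+1+\delta/\gamma_{n_{j+1}}$, and thus
$\P(F_j)\ge p^{L+1}\exp(-c/(2\gamma_{n_{j+1}}))$. Using
$e^{-c/x}\le\frac{2x}ce^{-c/(2x)}$ for $x>0$ and the monotonicity of $\gamma$, we
get
\[
\sum_{n_{j+1}<n\le n_{j+2}}e^{-c/\gamma_n}
\le\tfrac2c\big(\delta+(L+1)\gamma_1\big)p^{-L-1}\,\P(F_j).
\]
So $\sum_j\P(F_j)=\infty$. Thus a.s.\ some $F_j$ occurs, and $\P(\cB)=0$.

In the remaining cases $\sum_ne^{-c/\gamma_n}<\infty$ for all $c>0$. Then
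$\gamma_n\to0$ and Lemma~\ref{lem:avg} applies.

\emph{Case 2: $b=\norm{f(\theta_*)}>0$.} Choose $r<b/4$ with $Kr\le1/L(b/4)$. On
$\cB$ we have $\norm{A_n(\bG_n)-A(\bZ_n)}\le b/4$ for all large $n$. By
Lemma~\ref{lem:avg}, a.s.\ on $\cB$ we get $\norm{\Theta_n-\Theta_m}\ge b/2>2r$
whenever $m$ is large and $t_n-t_m\in[1,2]$. Hence $\P(\cB)=0$.

\emph{Case 3: the range of $\Gamma(\theta_*)$ is not contained in $\cW(\Lambda)$,
where $\Lambda=Df(\theta_*)$.}

\emph{Step 1: choice of constants.} By Lemma~\ref{lem:range} there are sequences
$z,z'\in G(\theta_*,E)^\Z$ that differ only at time $0$ such that
\[
y=-\sum_{j\ge0}\delta_j\notin\cW(\Lambda),\qquad\text{where }
\delta_j=A(\bz'_j)-A(\bz_j).
\]
Note that $\norm{\delta_j}\le2KM_0\rho^j$. Let $M=1+2KM_0/(1-\rho)$, and let $\eta$
be given by Lemma~\ref{lem:cone}. Choose successively $l,L\in\N$ and $r>0$ with
\[
l\ge L\big(\tfrac{\eta}{8K}\big),\qquad M\rho^l\le\tfrac\eta2,\qquad
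L\ge\max\Big\{l,\,L\big(\tfrac{\eta}{8(l+1)}\big)\Big\},\qquad Kr\le\tfrac1{2L},
\]
and such that
$\norm{\partial_\theta G(\theta,x)-\partial_\theta G(\theta_*,x)}\le\eta/(8M)$ for
$\norm{\theta-\theta_*}\le r$ and $x\in E$. The set
\[
\mathcal T=\big\{\tau>N+L\colon\gamma_\tau\le\eta,\
\gamma_{\tau+l}\ge(1-\tfrac{\eta}{4M})\gamma_\tau\big\}
\]
is infinite, because otherwise $\gamma$ would decay geometrically.

\emph{Step 2: the coupling.} Let $X'$ be a copy of $X_0$ that is independent of
$(X_n)$. For $\tau\in\mathcal T$ let $\Theta'$ and $(G'_n)$ be defined by
\eqref{eq:adam} with $X_\tau$ replaced by $X'$, and let $\cB'_\tau$ be the event
$\cB$ for $\Theta'$. Let
\[
I_\tau=\Big\{\max_{|j|\le L}\norm{Z_{\tau+j}-z_j}<\tfrac1{2L},\quad
\norm{G(\theta_*,X')-z'_0}<\tfrac1{2L}\Big\}.
\]
The probability $p=\P(I_\tau)$ is positive and does not depend on $\tau$. Put
$C^*_{n,k}=\partial_kA(\bZ_n)\,\partial_\theta G(\theta_*,X_{n-k})$. Then
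$\sum_kC^*_{n,k}$ is a continuous function of $\bX_n$, and its mean is $\Lambda$ by
\eqref{eq:Df}. Let $\Omega_\tau$ be the event that the supremum in
Lemma~\ref{lem:avg} for this function is at most $\eta/2$. Then
$\P(\Omega_\tau)\to1$. We claim that
\begin{equation}\label{eq:empty}
I_\tau\cap\Omega_\tau\cap\cB\cap\cB'_\tau=\emptyset.
\end{equation}

\emph{Step 3: proof of \eqref{eq:empty}.} Consider an outcome in this
intersection. Put $D_n=(\Theta'_n-\Theta_n)/\gamma_\tau$ for $n\ge\tau$ and $D_n=0$
for $n<\tau$. We verify the hypotheses of Lemma~\ref{lem:cone} with the origin of
time shifted to $\tau+l$.

For $0\le j\le l$ the first $L+1$ entries of $\bG_{\tau+j}$ and $\bG'_{\tau+j}$ are
within $1/L$ of those of $\bz_j$ and $\bz'_j$, respectively. By
Lemma~\ref{lem:reg}(iii),
\[
\norm{A_{\tau+j}(\bG'_{\tau+j})-A_{\tau+j}(\bG_{\tau+j})-\delta_j}
\le\tfrac{\eta}{4(l+1)}.
\]
Since $\tau\in\mathcal T$ and $\sum_j\norm{\delta_j}\le M-1$, this gives
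$\norm{D_{\tau+j}+\delta_0+\dots+\delta_j}\le\eta/2$ for $j\le l$. Hence
$\norm{D_n}\le M$ for $n\le\tau+l$, and
$\norm{D_{\tau+l}-y}\le\eta/2+M\rho^l\le\eta$.

For $n>\tau+l$ and $j>\tau$ put
\[
B_{n,k}=\int_0^1\partial_kA_n\big(\bG_n+s(\bG'_n-\bG_n)\big)\,ds,\qquad
H_j=\int_0^1\partial_\theta G(\Theta_{j-1}+s\gamma_\tau D_{j-1},X_j)\,ds.
\]
Then $G'_j-G_j=\gamma_\tau H_jD_{j-1}$ for $j>\tau$, while $G'_j=G_j$ for $j<\tau$.
By Lemma~\ref{lem:reg}(ii), the recursion \eqref{eq:c2} holds for $n>\tau+l$ with
\[
C_{n,k}=\begin{cases}B_{n,k}H_{n-k}&\text{if }k<n-\tau,\\
C^*_{n,k}&\text{if }k\ge n-\tau,\end{cases}
\qquad
e_n=-\frac{\gamma_n}{\gamma_\tau}B_{n,n-\tau}(G'_\tau-G_\tau).
\]
Here we used that $D_{n-k-1}=0$ for $k\ge n-\tau$. We have
$\norm{C_{n,k}}\le M\rho^k$ and $\sum_{n>\tau+l}\norm{e_n}\le M\rho^l\le\eta$, which
completes \eqref{eq:c1}. On the segment from $\bG_n$ to $\bG'_n$ the first $l+1$
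entries are within $Kr\le1/l$ of those of $\bZ_n$. Lemma~\ref{lem:reg} therefore
gives
\[
\sum_{k\ge0}\norm{C_{n,k}-C^*_{n,k}}
\le K\cdot\frac{\eta}{8K}+\frac{M_0}{1-\rho}\cdot\frac{\eta}{8M}\le\frac\eta4.
\]
Together with the definition of $\Omega_\tau$ this proves \eqref{eq:c3}. By
Lemma~\ref{lem:cone}, $D$ is unbounded. This contradicts
$\norm{D_n}\le2R/\gamma_\tau$ and proves \eqref{eq:empty}.

\emph{Step 4: conclusion.} Let $\zeta>0$. There are $n_0\in\N$ and an event
$\cB_0\in\sigma(X_1,\dots,X_{n_0})$ with $\P(\cB\triangle\cB_0)\le\zeta$. Let
$\tau\in\mathcal T$ exceed $n_0+L$. Replacing $X_\tau$ with $X'$ changes neither
$\cB_0$ nor the law of the data, so $\P(\cB'_\tau\triangle\cB_0)\le\zeta$. Moreover,
$\cB_0$ is independent of $I_\tau$. By \eqref{eq:empty},
\[
p\,\P(\cB)\le\P(I_\tau\cap\cB_0)+\zeta\le3\zeta+1-\P(\Omega_\tau).
\]
Letting $\tau\to\infty$ in $\mathcal T$ and then $\zeta\to0$ gives $\P(\cB)=0$.
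\end{proof}

\begin{theorem}[Non-convergence of Adam to unstable points]\label{thm:trap}
In the setting of this section, the process $\Theta$ a.s.\ has the following
property: if it converges to a point $\vartheta\in\R^d$, then
\begin{enumerate}
\item $f(\vartheta)=0$,
\item the range of $\Gamma(\vartheta)$ is contained in $\cW(Df(\vartheta))$, and
\item if $G(\vartheta,E)$ is rich, then all eigenvalues of $Df(\vartheta)$ have
non-negative real part.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
For $R\in\N$ let $\mathcal U_R$ be the set of points of norm at most $R$ that
violate (i) or (ii). Around each of them take the open ball whose radius is given
by Proposition~\ref{prop:local}. Countably many of these balls cover
$\mathcal U_R$. A trajectory that is bounded by $R$ and converges to a point of
$\mathcal U_R$ eventually stays in one of them, so it belongs to a countable union
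of null events. Convergent trajectories are bounded, and so (i) and (ii) follow.
Item (iii) follows from (ii) and Theorem~\ref{thm:rank}(ii).
\end{proof}

\section{Non-convergence to saddle points for specific optimization problems}
\label{sec:specific}

We now translate Theorem~\ref{thm:trap} into statements about the objective
function. Lemma~\ref{lem:sym} gives an exact translation for symmetric additive
noise and leads to Theorem~\ref{thm:rankone}. Lemma~\ref{lem:compare} gives an
approximate translation for general losses and leads to
Theorem~\ref{thm:general}.

\subsection{Symmetric additive noise of rank one}\label{sub:rankone}

\begin{lemma}\label{lem:sym}
Let $Y_k$, $k\in\N_0$, be bounded, symmetric, i.i.d.\ real random variables, and
let $h(\mu)=\E[A(\mu+Y_0,\mu+Y_1,\dots)]$ for $\mu\in\R$. Then $h$ is continuously
differentiable, $h(\mu)$ has the same sign as $\mu$, and $h'(0)>0$.
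\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Expand the numerator of $A$, and in the $k$-th summand condition on
$(Y_j)_{j\ne k}$. This leaves a positive multiple of $\E[\phi(\mu+Y_k)]$, where
$\phi(x)=x/(\eps+\sqrt{r+qx^2})$ for some $r\ge0$ and $q>0$. The function $\phi$ is
odd and strictly increasing. So
$\E[\phi(\mu+Y_k)]=\frac12\E[\phi(Y_k+\mu)-\phi(Y_k-\mu)]$ has the sign of $\mu$.

Continuous differentiability is a special case of \eqref{eq:Df}. Let $m=m(Y)$,
$v=v(Y)$, and $\tilde m=(1-\beta)\sum_k\beta^kY_k$. Given $(|Y_k|)_k$, the signs are
independent and symmetric. The conditional mean of $m\tilde m$ is therefore
$\sum_k(1-\alpha)\alpha^k(1-\beta)\beta^kY_k^2\le v$. With the convention in
\eqref{eq:dA} we obtain
\[
h'(0)=\E\Big[\frac1{\eps+\sqrt v}-\frac{m\tilde m}{\sqrt v\,(\eps+\sqrt v)^2}\Big]
\ge\E\Big[\frac{\eps}{(\eps+\sqrt v)^2}\Big]>0.\qedhere
\]
\end{proof}

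\begin{proof}[Proof of Theorem~\ref{thm:rankone}]
Let $\bar X_n=\frac1J\sum_{j=1}^JX_{n,j}$, and let $h_i$ be the function of
Lemma~\ref{lem:sym} for the law of $u_i\bar X_1$.

Assume (i). The support of $X_{1,1}$ has at least three points, and $G(\theta,E)$
contains $\nabla\cL(\theta)+xu$ for each of its points $x$. The quadratic
polynomials $x\mapsto(\partial_i\cL(\theta)+xu_i)^2$ have non-zero and pairwise
distinct leading coefficients. On three points they are thus non-constant and
pairwise distinct. Hence $G(\theta,E)$ satisfies (R1) for every $\theta$. Moreover,
$f_i(\theta)=h_i(\partial_i\cL(\theta))$. By Lemma~\ref{lem:sym} the zeros of $f$
are the critical points of $\cL$. At such a point $Df=P\,\nabla^2\cL$, where
$P=\operatorname{diag}(h_i'(0))$ is positive definite. This matrix is similar to
$P^{1/2}\nabla^2\cL\,P^{1/2}$, so it has a negative eigenvalue unless
$\nabla^2\cL$ is positive semidefinite. Theorem~\ref{thm:trap} now gives (ii).

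Assume that (i) fails, and let $e_1,\dots,e_d$ be the standard basis. If $u_i=0$
for some $i$, put $e=e_i$. Otherwise $u_i=\pm u_j$ for some $i\ne j$, and we put
$e=e_i\mp e_j$. Let $\xi=0$, $\gamma_n=1/n$, and
\[
\cL(\theta)=\sum_{k=1}^d\log\cosh\theta_k-\ip{e,\theta}^2.
\]
Then $0$ is a strict saddle point. Each coordinate of $A_n$ is an odd function of
the same coordinate of its argument, so induction gives $\ip{e,\Theta_n}=0$ for
all $n$. Hence each coordinate $s_n=\Theta_n^{(k)}$ is a one-dimensional Adam
process with the uniformly bounded gradients $\tanh(s_{n-1})+u_k\bar X_n$. It
remains to show that $s_n\to0$ a.s.

Fix $\zeta\in(0,1)$. Let $I=\{\mu\colon\tanh\zeta\le|\mu|\le1\}$ and
$b=\min_I|h_k|>0$. With the notation of Lemma~\ref{lem:reg} put $L=L(b/2)$ and
$T=\min\{\zeta,1/L\}/(6M_0)$. Choose a finite set $I'\subseteq I$ such that each
point of $I$ is within $1/(2L)$ of a point of $I'$ with the same sign. Divide the
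large times into consecutive blocks $(m,n]$ with $t_n-t_m\in[T,2T]$. For large $m$
we have $|s_j-s_m|\le3M_0T=\frac12\min\{\zeta,1/L\}$ for $m-L\le j\le n$. If
$|s_m|\ge\zeta$, there is thus $\mu\in I'$ with the sign of $s_m$ such that, for all
$j$ in the block, $(s_{j-1}-s_j)/\gamma_j$ is within $b/2$ of
$A(\mu+u_k\bar X_j,\mu+u_k\bar X_{j-1},\dots)$. Apply Lemma~\ref{lem:avg} for the
finitely many $\mu\in I'$. It shows that a.s., for all late blocks,
$|s_m|\ge\zeta$ implies $|s_n|\le|s_m|-Tb/4$. Hence $\limsup_n|s_n|\le2\zeta$ a.s.
As $\zeta$ was arbitrary, $\Theta_n\to0$ a.s., and (ii) fails.
\end{proof}

In the setting of Theorem~\ref{thm:rankone}, Lemma~\ref{lem:sym} also shows that
$\ip{f,\nabla\cL}>0$ away from the critical points. Under the further hypotheses of
\cite[Corollary~1.13]{DJK}, bounded trajectories therefore a.s.\ approach a
connected set of critical points. If in addition (i) holds and all critical points
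are non-degenerate, then bounded trajectories a.s.\ converge to local minimizers.

\subsection{General loss functions}

In this subsection we use the notation of Theorem~\ref{thm:general} and put
$\eta=\sqrt{(1-\beta)/J}$. The objects $f$ and $\Gamma$ refer to the mini-batch
gradient. Let $K$ bound $\norm{\nabla_\theta\ell}$ and $\norm{\nabla_\theta^2\ell}$
on $\{\norm{\theta}\le R\}\times D$. The constant $c$ and the constants in
$O(\eta)$ depend only on $d$, $K$, and $\eps$.

\begin{lemma}\label{lem:compare}
Let $\theta\in\R^d$ satisfy $\norm{\theta}\le R$ and $f(\theta)=0$. Then
\begin{enumerate}
\item $\norm{\nabla\cL(\theta)}\le c\eta$, and
\item $\ip{y,\nabla^2\cL(\theta)y}\ge-c\eta\norm{y}^2$ for all
$y\in\cW(Df(\theta))$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Fix $i$. Let $Y_k=G^{(i)}(\theta,X_{-k})$ and
$H_k=\nabla_\theta G^{(i)}(\theta,X_{-k})$. Their means are
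$\mu=\partial_i\cL(\theta)$ and $\bar H=\nabla\partial_i\cL(\theta)$. Write
$\norm{\cdot}_2$ for the $L^2(\P)$-norm, and let $s=\norm{Y_0}_2\le K$. We first
show that
\begin{equation}\label{eq:row}
\mu=O(\eta)\qquad\text{and}\qquad
\nabla f_i(\theta)=\frac{\bar H}{\eps+s}+O(\eta).
\end{equation}
For $s=0$ this follows from \eqref{eq:Df}, so let $s>0$. Put $m=m(Y)$, $v=v(Y)$,
$m'=(1-\alpha)\sum_k\alpha^kH_k$, and $W=(1-\beta)\sum_k\beta^kY_kH_k$. Then $v>0$
a.s., $\norm{m}_2\le s$, $\norm{W}\le K\sqrt v$, $\norm{\E[W]}\le Ks$, and
\begin{equation}\label{eq:fi}
f_i(\theta)=\E\Big[\frac m{\eps+\sqrt v}\Big],\qquad
\nabla f_i(\theta)=\E\Big[\frac{m'}{\eps+\sqrt v}
-\frac{m}{(\eps+\sqrt v)^2}\,\frac W{\sqrt v}\Big].
\end{equation}
The variable $Y_0-\mu$ is a mean of $J$ centered i.i.d.\ variables that are bounded
by $2K$ and have a variance $\sigma^2\le\min\{K^2,Js^2\}$. Hence
$\E[(Y_0-\mu)^4]\le4K^2\sigma^2J^{-3}+3\sigma^4J^{-2}\le7K^2s^2/J$. From
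$Y_0^2-\mu^2=2\mu(Y_0-\mu)+(Y_0-\mu)^2$ we get
$\norm{Y_0^2-\mu^2}_2\le5Ks/\sqrt J$. From
$Y_0H_0-\mu\bar H=(Y_0-\mu)H_0+\mu(H_0-\bar H)$ we get
$\norm{Y_0H_0-\mu\bar H}_2\le2K^2/\sqrt J$. The squares of the weights
$(1-\beta)\beta^k$ sum to at most $1-\beta$. By independence,
\[
\norm{\sqrt v-s}_2\le s^{-1}\norm{v-s^2}_2\le5K\eta
\qquad\text{and}\qquad\norm{W-\E[W]}_2\le2K^2\eta.
\]
The Cauchy--Schwarz inequality then gives
\[
\E\Big[|m|\,\Big\lVert\frac W{\sqrt v}-\frac{\E[W]}s\Big\rVert\Big]
\le\frac{\norm{m}_2}{s}\big(K\norm{\sqrt v-s}_2+\norm{W-\E[W]}_2\big)\le7K^2\eta.
\]
In \eqref{eq:fi} we may therefore replace $W/\sqrt v$ with $\E[W]/s$, and then
$\eps+\sqrt v$ with $\eps+s$, at a cost $O(\eta)$. This yields
\[
0=f_i(\theta)=\frac\mu{\eps+s}+O(\eta),\qquad
\nabla f_i(\theta)=\frac{\bar H}{\eps+s}
-\frac{\mu}{(\eps+s)^2}\,\frac{\E[W]}s+O(\eta),
\]
which proves \eqref{eq:row} and (i).

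By \eqref{eq:row}, $Df(\theta)=P\,\nabla^2\cL(\theta)+O(\eta)$ for a diagonal matrix
$P$ with entries in $[(\eps+K)^{-1},\eps^{-1}]$. So
$B=P^{-1/2}Df(\theta)P^{1/2}$ equals $Q+F$, where
$Q=P^{1/2}\nabla^2\cL(\theta)P^{1/2}$ is symmetric and the Frobenius norm
$\norm{F}_{\mathrm F}$ is $O(\eta)$. The space $V=P^{-1/2}\cW(Df(\theta))$ is
invariant under $B$. By Schur's theorem there is a matrix $U$, whose columns form
an orthonormal basis of the complexification of $V$, such that $T=U^*BU$ is upper
triangular. The diagonal entries of $T$ have non-negative real parts. The strictly
upper part of $T$ equals that of $T-T^*=U^*(F-F^\top)U$, so its norm is at most
$2\norm{F}_{\mathrm F}$. For $x\in V$ it follows that
$\ip{x,Bx}\ge-2\norm{F}_{\mathrm F}\norm{x}^2$, and hence
$\ip{x,Qx}\ge-3\norm{F}_{\mathrm F}\norm{x}^2$. Substituting $x=P^{-1/2}y$ gives
(ii).
\end{proof}

\begin{theorem}\label{thm:directional}
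Under the hypotheses of Theorem~\ref{thm:general} there is $c\in(0,\infty)$ such
that for all $\alpha,\beta\in(0,1)$, $J\in\N$, $\xi\in\R^d$ and all admissible
$\gamma$ the Adam process a.s.\ has the following property: if it converges to a
point $\vartheta$ with $\norm{\vartheta}\le R$, then
\begin{enumerate}
\item $\norm{\nabla\cL(\vartheta)}\le c\sqrt{(1-\beta)/J}$,
\item $\ip{y,\nabla^2\cL(\vartheta)y}\ge-c\sqrt{(1-\beta)/J}\,\norm{y}^2$ for all
$y$ in the range of $\Gamma(\vartheta)$, and
\item this range equals $\R^d$ if $S(\vartheta)$ is rich.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:directional}]
Items (i) and (ii) follow from Theorem~\ref{thm:trap} and
Lemma~\ref{lem:compare}. Mini-batches with $J$ equal entries show that
$S(\vartheta)\subseteq G(\vartheta,E)$. So $G(\vartheta,E)$ is rich if
$S(\vartheta)$ is, and Theorem~\ref{thm:rank}(ii) gives (iii).
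\end{proof}

\end{document}
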